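# Covariance Intersection-based Invariant Kalman Filtering with Trace Weights: A Sharp Stability Threshold and a One-Hop Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed invariant Kalman filter of Li, Li, Huang, Yang and Wu fuses pose messages by covariance intersection, with weights inversely proportional to covariance traces. It is claimed to be mean-square stable on every network rooted at the environmental features. We determine how far this claim can hold in the first-order error model in which it is analyzed. For weights proportional to a positive nonincreasing function $\varphi$ of the trace, it holds for all rooted networks, noise covariances and consistent initializations if and only if $t\varphi(t)$ is unbounded as $t\to\infty$. The published rule $\varphi(t)=1/t$ is the borderline case and fails: three agents suffice for a true mean-square error of order $k^5$ at time $k$. We then describe this failure on an arbitrary rooted digraph. We assume fast sampling, relative to the in-degree and the spread of the noise levels, and one of three conditions on the feature-observing agents, for example that they receive no messages. An agent then has bounded mean-square error if and only if it observes features or directly hears an agent that does.

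## I. INTRODUCTION

Cooperative localization lets robots that see no landmarks borrow absolute pose information from robots that do. Its value depends on how far this information can be relayed.

The invariant Kalman filter [2] gives inertial navigation a state-independent error transition. Covariance intersection (CI) [3] fuses estimates consistently when their correlations are unknown. Li *et al.* [1] combine the two in a filter called DInCIKF. Each agent estimates its attitude, position and velocity, receives poses from its neighbors, and weights them by Niehsen's inverse-trace rule [4]. Theorem 2 of [1] states that all mean-square errors are bounded whenever every agent can be reached from the features.

Other stability results for CI-based filters rely on weights that stay away from zero. Battistelli and Chisci [5] use constant weights, and Hu *et al.* [6] assume a uniform lower bound on time-varying weights. For a single fusion, Fränken and Hüpper [7] observe that the inverse-trace rule can be a poor approximation to the optimal one. Cros *et al.* [8] determine when a partial measurement helps at all, and Trumpf *et al.* [9] prove optimality of CI with optimized weights for partial estimates. These results do not address the feedback between trace-based weights and covariances over time. The proof in [1] handles it by taking the minimum of the weights over time, but does not show that this minimum is positive.

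We show that the weights can tend to zero and that the conclusion then fails. Our contributions concern the first-order error model of [1], and all error lower bounds are for the *true* error.

1. **A sharp threshold (Theorem 1).** For weights proportional to $\varphi(\text{trace})$, with $\varphi$ positive and nonincreasing, the stability statement of [1] is valid exactly when $\sup_{t\ge1}t\varphi(t)=\infty$. Thus it holds for $t^{-p}$ with $0\le p<1$ and is false for the published exponent $p=1$.
2. **A one-hop limit (Theorem 2).** For $p=1$, under an explicit fast-sampling condition and a condition on the feature-observing agents, we identify the stable agents of every rooted digraph. They are the feature-observing agents and their direct listeners.

The mechanism is as follows. A pose message contains no velocity, so CI divides the conditional velocity covariance by the weight of the prior. A larger covariance lowers that weight at the next step. An agent with an accurate neighbor therefore reports an exponentially growing covariance, although its true error stays bounded. The agents behind it ignore its messages and drift.

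Some ingredients are known. The inflation of unobserved directions in one CI step appears, for example, in [8]. The induction along a spanning tree in Theorem 1(i) follows [1]. The drift of a team without absolute measurements is classical [10], and our test-input argument is of Cramér–Rao type. To our knowledge, the threshold, the one-hop limit and the determinant estimate behind it (Lemma 5) are new. The later filters [11], [12] choose the weight of the prior by trace minimization and are not covered by our results.

Section II collects preliminaries. Sections III and IV state the model and the filter. Section V proves the theorems, Section VI gives examples, and Section VII concludes. Supporting lemmas are proved in the Appendix.

## II. PRELIMINARIES

### A. Fusion Inequalities

For a positive definite (PD) matrix $P$, write
$$\|\eta\|_P^2\triangleq\eta^\top P^{-1}\eta,\qquad P[L]\triangleq\operatorname{tr}(LPL^\top).$$
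The Euclidean norm is $|\cdot|$. The letter $C$ denotes positive constants that may depend on the model and the initialization, but not on time.

**Lemma 1.** *Let $\alpha_j>0$, let $R_j$ and $\hat P^{-1}=\sum_j\alpha_jH_j^\top R_j^{-1}H_j$ be PD, and let $\hat\eta=\hat P\sum_j\alpha_jH_j^\top R_j^{-1}\eta_j$.*

*(a) If $L=\sum_jL_jH_j$, then $\hat P[L]\le\sum_jR_j[L_j]/\alpha_j$.*

*(b) $\|\hat\eta\|_{\hat P}^2\le\sum_j\alpha_j\|\eta_j\|_{R_j}^2$.*

*(c) For PD matrices $P,Q$ and any $H,\eta,d$,*
$$\|H\eta+d\|^2_{HPH^\top+Q}\le\|\eta\|_P^2+\|d\|_Q^2,\qquad |H\eta|^2\le P[H]\,\|\eta\|_P^2 .$$

*Proof.* These facts are standard. Stack the matrices $\sqrt{\alpha_j}R_j^{-1/2}H_j$ into $\Omega$. Parts (a) and (b) follow from $\Omega(\Omega^\top\Omega)^{-1}\Omega^\top\le I$. The same inequality for $\Omega^\top=[HP^{1/2}\ \ Q^{1/2}]$ gives the first part of (c). The second is Cauchy–Schwarz. ∎

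### B. Error Transition on $SE_2(3)$

A logarithmic invariant error is written $\xi=(\theta,p,v)\in\mathbb R^9$. Put $J\xi=(\theta,p)$, $J_p\xi=p$ and $J_v\xi=v$. Let $h>0$ be the sampling interval and $g\ne0$ the gravity vector, in SI units. Put $\lambda=h^{-2}$ and $G=h^2g^\wedge$, where $g^\wedge\theta=g\times\theta$. The transition matrix $A$ of [1] satisfies
$$A^u\xi=\big(\theta,\ p+uhv+\tfrac12u^2G\theta,\ v+uG\theta/h\big),\qquad u\in\mathbb Z.\tag{1}$$
For a unit vector $\nu\in\mathbb R^3$, define $b_\nu=(0,\nu,0)$ and $c_\nu=(0,0,\nu/h)$. Then
$$Ab_\nu=b_\nu,\qquad Ac_\nu=c_\nu+b_\nu,\qquad Jc_\nu=0.\tag{2}$$

## III. PROBLEM FORMULATION

*1) Error dynamics.* Bars denote prior quantities and hats denote posterior ones. For each agent $i$ and $k\ge1$,
$$\bar\xi_i(k)=A\hat\xi_i(k-1)+w_i(k).\tag{3}$$

*2) Measurement model.* An *anchor* is an agent that observes features. It measures its own pose at every step, with noise $n_{if}(k)$. All other agents are *blind*. Each neighbor $j\in\mathcal N_i$ sends agent $i$ a pose estimate whose error is
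$$m_{ij}(k)=J\bar\xi_j(k)+n_{ij}(k).\tag{4}$$
The noises $w_i,n_{ij},n_{if}$ are centered white Gaussian sequences with constant PD covariances $Q_i,R_{ij},R_{if}$. They are independent of one another and of the initial errors.

*3) Communication network.* The network is a fixed finite digraph with an edge $j\to i$ for each $j\in\mathcal N_i$. An extra node $f$ has an edge to every anchor.

**Assumption 1.** Every agent is reachable from $f$.

**Assumption 2.** The initial errors are centered, and $\mathbf E[\hat\xi_i(0)\hat\xi_i(0)^\top]\le\hat P_i(0)$ with $\hat P_i(0)$ PD.

These are the hypotheses of [1, Theorem 2]. The *depth* of an agent is its distance from $f$. Let $\mathcal V_1$ be the anchors, $\mathcal V_2$ the agents of depth two, and $\mathcal W$ the remaining agents. Every edge that enters $\mathcal W$ starts in $\mathcal V_2$.

We ask *for which weight rules, and at which agents, $\mathbf E|\hat\xi_i(k)|^2$ stays bounded.*

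## IV. THE FILTER WITH TRACE-BASED WEIGHTS

The prior and message covariances are
$$\bar P_i(k)=A\hat P_i(k-1)A^\top+Q_i,\qquad \tilde R_{ij}(k)=R_{ij}+J\bar P_j(k)J^\top.\tag{5}$$
Let $\chi_i=1$ for anchors and $\chi_i=0$ otherwise. Omitting $k$, the CI step followed by the Kalman step gives
$$\hat P_i^{-1}=\alpha_{ii}\bar P_i^{-1}+\sum_{j\in\mathcal N_i}\alpha_{ij}J^\top\tilde R_{ij}^{-1}J+\chi_iJ^\top R_{if}^{-1}J,\tag{6}$$
$$\hat P_i^{-1}\hat\xi_i=\alpha_{ii}\bar P_i^{-1}\bar\xi_i+\sum_{j\in\mathcal N_i}\alpha_{ij}J^\top\tilde R_{ij}^{-1}m_{ij}+\chi_iJ^\top R_{if}^{-1}n_{if}.\tag{7}$$
Let $x_i=\operatorname{tr}\bar P_i$ and $t_{ij}=\operatorname{tr}\tilde R_{ij}$. For a nonincreasing function $\varphi:(0,\infty)\to(0,\infty)$, set
$$\alpha_{ii}=\frac{\varphi(x_i)}{D_i},\qquad\alpha_{ij}=\frac{\varphi(t_{ij})}{D_i},\qquad D_i=\varphi(x_i)+\sum_{j\in\mathcal N_i}\varphi(t_{ij}).\tag{8}$$
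For $\varphi(t)=1/t$ this is DInCIKF to first order; see [1, (2), (17), (24)]. The feature Jacobian takes its zero-residual value $J$, and residual signs are those of the CI formula [1, (1)].

All covariances and weights are deterministic. The consistency result [1, Theorem 1] holds for any such weights:
$$\mathbf E[\bar\xi_i\bar\xi_i^\top]\le\bar P_i,\qquad\mathbf E[\hat\xi_i\hat\xi_i^\top]\le\hat P_i.\tag{9}$$
Since $x_i\ge\operatorname{tr}Q_i$ and $t_{ij}\ge\operatorname{tr}R_{ij}$, we have $D_i\le C$. Lemma 1(a) then gives, for $k\ge1$,
$$\hat P_i[J]\le\operatorname{tr}R_{if}\quad(i\in\mathcal V_1),\qquad \hat P_i[J]\le\frac{Ct_{ij}}{\varphi(t_{ij})}\quad(j\in\mathcal N_i).\tag{10}$$

## V. THEORETICAL ANALYSIS

### A. The Stability Threshold

**Theorem 1 (Sharp threshold).** *Fix any $h>0$ and $g\ne0$, and consider (3)–(8).*

*(i) If $\sup_{t\ge1}t\varphi(t)=\infty$, then under Assumptions 1 and 2, $\hat P_i(k)$ and $\mathbf E|\hat\xi_i(k)|^2$ are bounded for every agent.*

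*(ii) If $\sup_{t\ge1}t\varphi(t)<\infty$, then on the chain $f\to1\to2\to3$ there are noise covariances and consistent initial covariances, all multiples of the identity, for which $\mathbf E|J_p\hat\xi_3(k)|^2=\Theta(k^5)$.*

The order $k^5$ is that of inertial dead reckoning. The proof uses the following lemma.

**Lemma 2.** *If $\hat P_i(k)[J]$ is bounded, then $x_i(k+1)\le C/\alpha_{ii}(k)$, and both $\hat P_i(k)J^\top$ and $\mathbf E|\hat\xi_i(k)|^2$ are bounded.*

*Proof of Theorem 1.* (i) We show by induction on depth that $x_i$ is bounded. Agent $i$ is an anchor or has a neighbor $j$ with bounded $t_{ij}$. By (10), $\hat P_i[J]$ is bounded. Lemma 2 and (8) give
$$x_i(k+1)\le C/\varphi(x_i(k)).$$
Choose $X\ge x_i(1)$ with $X\varphi(X)\ge C$. If $x_i(k)\le X$, then $x_i(k+1)\le C/\varphi(X)\le X$. Hence $x_i$ is bounded, and (5) and (9) finish the proof.

(ii) Let $K_0=\sup_{t\ge1}t\varphi(t)$ and $\gamma=2\|A\|^2+1$. Take all measurement covariances, $Q_1$, $\hat P_1(0)$ and $\hat P_2(0)$ equal to the identity. Since $\alpha_{11}=1$, Lemma 2 gives $t_{21}(k)\le\tau$ for some $\tau$ independent of the remaining data. Take $Q_2=qI$ with $q\ge1$ and $h^2q\varphi(\tau)\ge\gamma^2K_0$. Take $Q_3=\hat P_3(0)=\varepsilon I$, with $\varepsilon$ so small that $x_3(1)\le1$.

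*Agent 2 reports a growing covariance.* Let $z_k=\bar P_2(k)[J]$, so that $1\le z_k\le x_2(k)$. By (2) and (6),
$$\|c_\nu\|^2_{\hat P_2(k)}=\alpha_{22}(k)\|c_\nu\|^2_{\bar P_2(k)}\le\alpha_{22}(k)/(h^2q).$$
Since $|JAc_\nu|=1$, Lemma 1(c) yields
$$z_{k+1}\ge\frac{h^2q}{\alpha_{22}(k)}\ge\frac{h^2q\,\varphi(\tau)}{\varphi(z_k)}\ge\frac{\gamma^2K_0}{\varphi(z_k)}.$$
Applying $t\varphi(t)\le K_0$ at $z_k$ and at $z_{k+1}$ gives
$$z_{k+1}\ge\gamma^2z_k,\qquad\varphi(z_{k+1})\le\gamma^{-2}\varphi(z_k).\tag{11}$$

*Agent 3 stops listening.* Let $\rho_k=\alpha_{32}(k)/\alpha_{33}(k)$. Then $\rho_k\le\varphi(z_k)/\varphi(x_3(k))$ and $\hat P_3(k)\le(1+\rho_k)\bar P_3(k)$. We claim that $x_3(k)\le\gamma^{k-1}$. If this holds at time $k$, then $x_3(k)\le z_k$ and $\rho_k\le1$, so
$$x_3(k+1)\le2\|A\|^2\gamma^{k-1}+1\le\gamma^k.$$
For $k'=\lfloor k/2\rfloor+1$ we therefore have $x_3(k)\le z_{k'}$. By (11),
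$$\rho_k\le\varphi(z_k)/\varphi(z_{k'})\le\gamma^{2-k}.$$

*Agent 3 drifts.* The product $\prod_k(1+\rho_k)$ converges, so $\hat P_3(k)\le C\sum_{u=0}^kA^u(A^u)^\top=O(k^5)$. With (9), this proves the upper bound. It also shows that the gain $K_k=\alpha_{32}\hat P_3J^\top\tilde R_{32}^{-1}$ is $O(k^5\gamma^{-k})$.

The coefficient of $w_3(s)$ in $\hat\xi_3(k)$ is
$$A^k(I-A^{-k}K_kJA^k)\cdots(I-A^{-s}K_sJA^s)A^{-s}.$$
Powers of $A^{\pm1}$ grow polynomially, so this equals $A^{k-s}+o(1)$ uniformly for $k/2\le s\le k$. By (1), $\|J_pA^u\|\ge u^2\|G\|/2$. Summing the variances of these independent contributions gives a lower bound of order $k^5$. ∎

**Remark 1.** Theorem 1 does not depend on comparing traces of matrices of different sizes. The same proof applies if (8) uses $\bar P_i[J]$ in place of $x_i$, or $\operatorname{tr}\bar P_j$ in place of $t_{ij}$.

### B. The One-Hop Limit

The example above uses a noisy middle agent. With the published rule and fast sampling, no such imbalance is needed. Let $N\ge1$ be an upper bound on all $|\mathcal N_i|$.

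**Assumption 3 (Fast sampling).** We have $|g|\le10$, and there are $r>0$ and $\kappa\ge1$ such that
$$rI\le R_{ij}\le\kappa rI,\qquad R_{if}\le\kappa rI,\qquad\operatorname{tr}Q_i\le\kappa r,\qquad h\le\frac1{50\kappa^2\sqrt N}.$$

**Assumption 4 (Anchors).** At least one of the following holds.

(a) Anchors receive no messages.

(b) Every anchor $a$ has $R_{af}\le r_0I$ and $\operatorname{tr}Q_a\le r_0$, where $r_0=h^2r/(6N)$.

(c) No edge joins two anchors, and $\hat P_i(0)\ge\pi_0I$ for all blind agents. Here $\pi_0$ is the constant constructed in the proof of Lemma 3. It depends only on the model and the anchors' initial covariances.

Cases (a) and (b) allow every consistent initialization, and (b) allows every rooted graph. Case (c) covers any rooted graph with one anchor when the other agents start with diffuse priors.

**Theorem 2 (One-hop limit).** *Consider (3)–(8) with $\varphi(t)=1/t$ under Assumptions 1–4. If $i\in\mathcal V_1\cup\mathcal V_2$, then $\mathbf E|\hat\xi_i(k)|^2$ is bounded. If $i\in\mathcal W$, then*
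$$\liminf_{k\to\infty}\frac{\mathbf E|\hat\xi_i(k)|^2}{k}>0,\qquad\limsup_{k\to\infty}\frac{\mathbf E|J_p\hat\xi_i(k)|^2}{k^3}>0.$$

When $\mathcal W$ contains cycles, its weights follow a coupled nonlinear recursion. We avoid solving it by comparing two growth rates. Let $\omega=\kappa\sqrt N/h$. Messages from $\mathcal V_2$ report position variances of order at least $(4.9\omega)^k$. Yet every blind agent reports a variance $O((4.5\omega)^k)$ for some combination
$$M_\psi\xi\triangleq\psi_1p+\psi_2hv,\qquad\psi\in\mathbb R^2,\ |\psi|=1.$$
For an agent in $\mathcal W$, that combination can hardly depend on recent positions received from $\mathcal V_2$, so its true error drifts.

The following lemmas hold under the hypotheses of Theorem 2.

**Lemma 3.** *For every anchor $a$, $x_a(k)$ is bounded. For every edge $a\to j$, $t_{ja}(k)\le30\kappa r$ for all large $k$.*

**Lemma 4.** *For every edge $j\to l$ with $j\in\mathcal V_2$ and every unit $\nu$, $\|Jb_\nu\|^2_{\tilde R_{lj}(k)}\le C(4.9\omega)^{-k}$.*

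**Lemma 5.** *For every blind agent $i$ there are unit vectors $\psi(k)$ with $\hat P_i(k)[M_{\psi(k)}]\le C(4.5\omega)^k$. One can take $\psi(k)=(1,0)$ for infinitely many $k$.*

**Lemma 6.** *For every edge $l\to j$ with $l\in\mathcal W$, $t_{jl}(k)\ge k/C$.*

*Proof of Theorem 2.* For $j\notin\mathcal W$, Lemma 3 and (10) bound $\hat P_j[J]$. Lemma 2 then bounds the true error and $\hat P_jJ^\top$. Moreover, $D_j\ge1/C$ by Lemma 3, so Lemma 6 gives
$$\alpha_{jl}(s)\le C/s\qquad(j\notin\mathcal W,\ l\in\mathcal N_j\cap\mathcal W).\tag{12}$$

Now fix $i\in\mathcal W$ and a large $k$, and take $\psi=\psi(k)$ from Lemma 5. Let $q_0>0$ satisfy $Q_l\ge q_0I$ for all $l$.

*Step 1: reduction to a test input.* Run (3), (4) and (7) with the same deterministic gains, zero initial errors, zero measurement noises, and deterministic inputs $d_l(s)$ in place of $w_l(s)$. Call the response $\bar\eta,\hat\eta$. Let $\Phi_l(s)$ be the coefficient of $w_l(s)$ in $M_\psi\hat\xi_i(k)$. Then $M_\psi\hat\eta_i(k)=\sum_{l,s}\Phi_l(s)d_l(s)$. Independence and Cauchy–Schwarz give
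$$\mathbf E|M_\psi\hat\xi_i(k)|^2\ge q_0\sum_{l,s}\|\Phi_l(s)\|_F^2\ge q_0\frac{|M_\psi\hat\eta_i(k)|^2}{\sum_{l,s}|d_l(s)|^2}.\tag{13}$$

*Step 2: choice of the input.* Fix $\vartheta\in(0,1)$ with $(4.9\omega)^\vartheta>4.5\omega$. Put $k_0=\lfloor\vartheta k\rfloor$, $T=k-k_0$, and
$$\Sigma^2=\sum_{u=0}^{T-1}(\psi_1u+\psi_2)^2,\qquad\sigma_s=\frac{\psi_1(k-s)+\psi_2}{\Sigma}\quad(k_0<s\le k).$$
Thus $\sum_s\sigma_s^2=1$. Fix a unit $\nu$. All inputs vanish up to time $k_0$. For $k_0<s\le k$, set
$$d_l(s)=\sigma_sc_\nu\quad(l\in\mathcal W),\qquad d_j(s)=-A\hat\eta_j(s-1)\quad(j\notin\mathcal W).$$
The second choice keeps $\bar\eta_j=0$ outside $\mathcal W$, so all messages entering $\mathcal W$ vanish.

*Step 3: the input has bounded energy.* The weights of a blind agent sum to one. Induction on $s$ with Lemma 1(b),(c) shows that, for $l\in\mathcal W$, both $\|\bar\eta_l(s)\|^2_{\bar P_l(s)}$ and $\|\hat\eta_l(s)\|^2_{\hat P_l(s)}$ are at most
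$$\frac{\lambda}{q_0}\sum_{k_0<u\le s}\sigma_u^2\le\frac{\lambda}{q_0}.$$
Since $\tilde R_{jl}\ge rI$, Lemma 1(c) gives $|\tilde R_{jl}^{-1}J\bar\eta_l|\le C$. For $j\notin\mathcal W$,
$$\hat\eta_j=\sum_{l\in\mathcal N_j\cap\mathcal W}\alpha_{jl}\hat P_jJ^\top\tilde R_{jl}^{-1}J\bar\eta_l ,$$
so $|\hat\eta_j(s)|\le C/s$ by (12). The denominator in (13) is therefore at most $|\mathcal W|\lambda+C\sum_ss^{-2}\le C$.

*Step 4: the input is not corrected.* Define the uncorrected response
$$\zeta(s)=\sum_{k_0<u\le s}\sigma_uA^{s-u}c_\nu=\sum_{k_0<u\le s}\sigma_u\big(c_\nu+(s-u)b_\nu\big).$$
Then $M_\psi\zeta(k)=\Sigma\nu$, and $J\zeta(s)$ is a multiple of $Jb_\nu$ with coefficient at most $k^{3/2}$ in absolute value.

Multiply (6) by $\zeta(s)$ and subtract the result from (7). This shows that the differences $\eta_l-\zeta$, $l\in\mathcal W$, obey the noise-free error equations on $\mathcal W$, with entering messages $-J\zeta(s)$. They vanish at time $k_0$. Induction with Lemma 1(b),(c) and Lemma 4 gives
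$$\|\hat\eta_i(k)-\zeta(k)\|^2_{\hat P_i(k)}\le Ck^3(4.9\omega)^{-k_0}.$$
By Lemma 1(c) and Lemma 5,
$$|M_\psi\hat\eta_i(k)-\Sigma\nu|^2\le Ck^3(4.5\omega)^k(4.9\omega)^{-k_0}\longrightarrow0 .$$

*Step 5: conclusion.* As a quadratic form in $\psi$, $\Sigma^2$ has determinant $T^2(T^2-1)/12$ and trace at most $T^3$. Hence $\Sigma^2\ge T/16$ for $T\ge2$. For large $k$, (13) now gives
$$\mathbf E|M_\psi\hat\xi_i(k)|^2\ge\Sigma^2/C.$$
Since $|M_\psi\xi|\le|\xi|$ and $T\ge(1-\vartheta)k$, the first lower bound follows. When $\psi=(1,0)$, we have $M_\psi=J_p$ and $\Sigma^2\ge(T-1)^3/3$. This gives the second. ∎

## VI. EXAMPLES

Take Earth gravity, $R_{ij}=R_{if}=10^{-2}I$, and any PD matrices $Q_i$ with trace at most $10^{-2}$. Then $\kappa=1$. The following statements are consequences of the theorems.

*A directed chain at 50 Hz.* Let agent 1 be the only anchor of $1\to2\to\cdots\to n$, with $n\ge3$. Assumptions 3 and 4(a) hold with $N=1$. From every consistent initialization, agents 1 and 2 have bounded mean-square error and all others have unbounded position error. By Lemma 4, the trace reported in agent 2's messages is at least $245^k/C$.

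*A square grid at 100 Hz.* Use two-way links, one anchor, and sufficiently diffuse priors elsewhere. Assumptions 3 and 4(c) hold with $N=4$. At most five agents have bounded error, however large the grid is.

In both examples, replacing $1/t$ by $1/\sqrt t$ makes every agent stable, with no extra communication.

The simulations in [1] show accurate estimates in a network with a blind agent of depth at least three. Their noise levels are not reported, and we have not tried to reproduce them. Our results concern the filter as specified there.

## VII. CONCLUSION AND FUTURE WORK

In the first-order model, the stability theorem for DInCIKF holds for the weights (8) exactly when $t\varphi(t)$ is unbounded at infinity. The published rule just misses this condition. Under Assumptions 3 and 4, it keeps the error bounded only within one hop of an anchor.

We have not determined the stable agents when Assumption 4 fails, for example for adjacent anchors whose sensors are comparable to those of the other agents. The corresponding threshold with IMU biases in the state, and the behavior of the nonlinear filter, also remain open.

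## VIII. APPENDIX: TECHNICAL SUPPORT FOR THEOREMS 1 AND 2

### A. Proof of Lemma 2

Drop the index $i$, and write $\alpha=\alpha_{ii}$. By (1), $Z\triangleq-h^{-1}J_pA^{-1}$ has the form $J_v-YJ$ with $Y$ constant. The quantity
$$\bar P(k)[Z]=\lambda\hat P(k-1)[J_p]+Q[Z]$$
is bounded. Since $\hat P\le\bar P/\alpha$, we get $\hat P[Z]\le C/\alpha$. Together with the bound on $\hat P[J]$, this gives $\operatorname{tr}\hat P\le C/\alpha$, and the first claim follows from (5).

Next put $Y_k=J_v\bar PJ^\top(J\bar PJ^\top)^{-1}$ and $Z_k=J_v-Y_kJ$. Then $Z_k\bar PJ^\top=0$, so
$$\bar P[Z]=\bar P[Z_k]+\bar P[(Y_k-Y)J].$$
As $\bar P\ge Q$, both $\bar P[Z_k]$ and $Y_k$ are bounded. Multiplying (6) and (7) on the left by $Z_k\bar P$ gives $\alpha Z_k\hat P=Z_k\bar P$ and $Z_k\hat\xi=Z_k\bar\xi$. Hence
$$J_v\hat PJ^\top=Y_kJ\hat PJ^\top,\qquad J_v\hat\xi=Z_k\bar\xi+Y_kJ\hat\xi .$$
The first expression is bounded. The second is bounded in mean square by (9). ∎

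### B. Supporting Inequalities

From now on the hypotheses of Theorem 2 hold. In particular, $\lambda\ge2500\kappa^4N$ and $\|G\|\le0.004$. For a blind agent $i$, define
$$B_i(k)=\max_{|\nu|=1}\|b_\nu\|^2_{\hat P_i(k)},\qquad y_i(k)=\max_{|\nu|=1}\|c_\nu\|^2_{\hat P_i(k)}.$$
For any edge $j\to l$, define $\iota_{lj}(k)=\max_{|\nu|=1}\|Jb_\nu\|^2_{\tilde R_{lj}(k)}$. Always $\iota_{lj}\le1/r$.

Since $Jb_\nu=JAb_\nu=JAc_\nu$, Lemma 1(c) gives, for blind $i$ and every edge $i\to l$,
$$1/t_{li}(k)\le\iota_{li}(k)\le\min\{B_i(k-1),\,y_i(k-1)\}.\tag{14}$$
From (2), (6) and $c_\nu=A(c_\nu-b_\nu)$,
$$B_i(k)\le\alpha_{ii}B_i(k-1)+\sum_{j\in\mathcal N_i}\alpha_{ij}\,\iota_{ij}(k),\tag{15}$$
$$y_i(k)\le\alpha_{ii}\Big(\sqrt{y_i(k-1)}+\sqrt{B_i(k-1)}\Big)^2.\tag{16}$$
Apply Lemma 1(c) with $(H,\eta)=(\nu^\top J_p,b_\nu)$ and $(\nu^\top J_v,Ac_\nu)$, and sum over an orthonormal basis. This gives
$$x_i(k)\ge3/B_i(k-1)+3\lambda/y_i(k-1).$$
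Suppose that $B_i(k-1)\le B$ and that $t_{ij}(k)\le\tau$ for some $j\in\mathcal N_i$. Then $1/\alpha_{ii}\ge1+x_i/\tau$. With $y=y_i(k-1)$, (16) becomes
$$\frac{y_i(k)}{y}\le\frac{(\sqrt y+\sqrt B)^2}{\big(1+\frac3{\tau B}\big)y+\frac{3\lambda}\tau}.\tag{17}$$

### C. Proof of Lemma 3

Let $r_0$ be as in Assumption 4(b) in that case, and put $r_0=\kappa r$ otherwise. By (1),
$$JA\xi=(\theta,\ 2p+G\theta-J_pA^{-1}\xi),\qquad hJ_vA\xi=p+\tfrac32G\theta-J_pA^{-1}\xi .$$
For an anchor $a$ and $k\ge2$,
$$\bar P_a(k)[J_pA^{-1}]\le3r_0+\|J_pA^{-1}\|^2r_0\le4.1r_0 .$$
Apply Lemma 1(a), assigning the term $J_pA^{-1}$ to the prior and the remaining terms to the feature measurement. After adding $\operatorname{tr}Q_a\le r_0$, we obtain, with $\alpha=\alpha_{aa}(k)$,
$$\begin{aligned}\bar P_a(k+1)[J]&\le(16.1+4.1/\alpha)r_0,\\ x_a(k+1)&\le(16.1+4.1/\alpha)r_0+\lambda(3.1+4.1/\alpha)r_0\le8\lambda r_0/\alpha.\end{aligned}\tag{18}$$

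Put $t_*=32N\lambda r_0$. Let $\mathsf H_k$ be the statement that all messages received by anchors up to time $k$ have trace at least $t_*$. While it holds, $1/\alpha\le1+Nx_a/t_*$. This bounds $x_a(2)$ in terms of $x_a(1)$, and for $k\ge2$ it gives
$$x_a(k+1)\le8\lambda r_0+x_a(k)/4.$$
Eventually $x_a\le16\lambda r_0$ and $1/\alpha\le3/2$. Then (18) gives $t_{ja}\le6\kappa r+22.25r_0\le30\kappa r$.

Consequently, there are $\bar\tau$ and $k_1$, independent of the blind agents' initial covariances, such that $\mathsf H_{k-1}$ implies
$$t_{ja}(s)\le\bar\tau\quad(s\le k),\qquad t_{ja}(s)\le30\kappa r\quad(k_1\le s\le k).\tag{19}$$
It remains to prove $\mathsf H_k$ for all $k$. In case (a) it is vacuous. In case (b), every message has trace at least $6r>t_*$.

In case (c), set
$$\pi_0=\lambda t_*\max\Big\{1,\frac{4\bar\tau}{3\lambda r}\Big\}^{k_1}.$$
Blind agents have $B_i(0)\le1/t_*\le1/r$ and $y_i(0)\le\lambda/\pi_0$. By (15), $B_i\le1/r$ at all times. The statement $\mathsf H_0$ is vacuous; assume $\mathsf H_{k-1}$.

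Let $j\in\mathcal V_2$. While $y_j\le1/r$, the ratio in (17) is at most $4\tau/(3\lambda r)$, which is below one for $\tau=30\kappa r$. Thus (19) and the choice of $\pi_0$ give $y_j(s)\le1/t_*$ for $s\le k$. By (14) and (15), also $B_l(s)\le1/t_*$ for $l\in\mathcal W$ and $s\le k$. Anchors hear only blind agents, so (14) gives $\mathsf H_k$. ∎

### D. Proof of Lemma 4

Let $j\in\mathcal V_2$. It hears an anchor whose message trace is bounded, and $x_j\ge\operatorname{tr}Q_j$. Hence $\sup_k\alpha_{jj}(k)<1$, and (15) gives $\limsup_kB_j(k)\le1/r$.

For large $k$ we may therefore use (17) with $B=1.01/r$ and $\tau=30\kappa r$. Put $\ell=\tau B/3=10.1\kappa$. By Cauchy–Schwarz, the right side of (17) is at most
$$\frac{\ell}{1+\ell}+\frac\ell\lambda,$$
which is below one because $\ell(1+\ell)<\lambda$. Thus $y_j(k)\to0$, and the right side of (17) tends to $\ell/\lambda$. Assumption 3 gives $\lambda/\ell\ge50\omega/10.1>4.9\omega$. Hence $y_j(k)\le C(4.9\omega)^{-k}$, and (14) finishes the proof. ∎

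### E. Proof of Lemma 5

Drop the index $i$, writing $\alpha=\alpha_{ii}$, $\alpha_j=\alpha_{ij}$ and $t_j=t_{ij}$. Let $e_1=(1,0)^\top$ and $F=\begin{bmatrix}1&1\\0&1\end{bmatrix}$.

*Step 1: compression to two dimensions.* For any $\psi\in\mathbb R^2$, put
$$L_\psi\xi=(\psi_1\theta,\ \psi_1p+\psi_2hv,\ \psi_2\theta).$$
Define the symmetric $2\times2$ matrix $\Pi(P)$ by $\psi^\top\Pi(P)\psi=P[L_\psi]$. Then
$$\Pi(P)\le(\operatorname{tr}P)I,\qquad\operatorname{tr}P\le\Pi(P)_{11}+\lambda\Pi(P)_{22}.$$
For $\psi'=F^\top\psi$ we have $|\psi|^2\le2.62|\psi'|^2$. Since $\|G\|\le0.004$,
$$|L_\psi A\xi|^2=|\psi|^2|\theta|^2+\big|\psi_1'p+\psi_2'hv+(\tfrac12\psi_1+\psi_2)G\theta\big|^2\le3|L_{\psi'}\xi|^2 .$$
Therefore $\Pi(APA^\top)\le3F\Pi(P)F^\top$.

*Step 2: a dominating recursion.* Start from $\hat S(0)=\max\{r,\operatorname{tr}\hat P(0)\}I$. Using the actual weights and traces of the filter, define
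$$\bar S(k)=3F\hat S(k-1)F^\top+\kappa rI,\qquad\hat S^{-1}=\alpha\bar S^{-1}+\sum_j\frac{\alpha_j}{t_j}e_1e_1^\top.\tag{20}$$
We claim that $\Pi(\bar P)\le\bar S$ and $\Pi(\hat P)\le\hat S$ at all times. Step 1 handles the initialization and the prediction.

For the update, fix $\psi$ and put $u=\hat S\psi$, $\psi^0=\alpha\bar S^{-1}u$ and $s_j=\alpha_ju_1/t_j$. Then $L_\psi=L_{\psi^0}+\sum_js_jL_{e_1}$, where $L_{e_1}\xi=(J\xi,0)$. Lemma 1(a) gives
$$\hat P[L_\psi]\le\frac{(\psi^0)^\top\bar S\psi^0}{\alpha}+\sum_j\frac{s_j^2t_j}{\alpha_j}=u^\top\hat S^{-1}u=\psi^\top\hat S\psi .$$
This proves the claim. Also $\hat S\ge rI$, because $\bar S\ge rI$ and $t_j\ge r$.

*Step 3: the shape of $\hat S$.* Let $\mu_k=\hat S_{12}/\hat S_{11}$ and $\beta_k=\det\hat S/\hat S_{11}^2$ at time $k$. The update in (20) multiplies the second column of $S^{-1}$ by $\alpha$. It therefore preserves $S_{12}/S_{11}$ and divides $\det S/S_{11}$ by $\alpha$. Since $\hat S_{11}\le\bar S_{11}/\alpha$, it does not decrease $\det S/S_{11}^2$. Combining this with the prediction gives
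$$\mu_{k+1}=\frac{\mu_k(1+\mu_k)+\beta_k}{\Delta_k},\qquad\beta_{k+1}\ge\frac{\beta_k}{\Delta_k^2},\tag{21}$$
where $\Delta_k=(1+\mu_k)^2+\beta_k+\kappa r/(3\hat S_{11}(k))$.

As $\mu_0=0$, we have $0\le\mu_k\le1$. Then (20) gives $\bar S_{22}\le\bar S_{11}$, and so $x\le(1+\lambda)\bar S_{11}$.

*Step 4: the determinant.* Put $\rho_j=x/t_j$. The inverse-trace rule reads $\alpha=(1+\sum_j\rho_j)^{-1}$ and $\alpha_j=\alpha\rho_j$. The rank-one determinant formula and Cauchy–Schwarz give
$$\frac{\det\hat S}{\det\bar S}=\frac{(1+\sum_j\rho_j)^2}{1+(\bar S_{11}/x)\sum_j\rho_j^2}\le1+\frac{Nx}{\bar S_{11}}\le1+N(1+\lambda).$$
This bound holds whatever messages the agent receives.

For the prediction, $\hat S\ge rI$ implies $r^2\le\det\hat S$ and
$$\operatorname{tr}(F\hat SF^\top)=\det\hat S\cdot\operatorname{tr}\big((F\hat SF^\top)^{-1}\big)\le3\det\hat S/r.$$
Hence $\det\bar S(k+1)\le(9+9\kappa+\kappa^2)\det\hat S(k)\le19\kappa^2\det\hat S(k)$. Since $19\kappa^2(1+N(1+\lambda))\le(4.4\omega)^2$,
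$$\det\hat S(k)\le C(4.4\omega)^{2k}.\tag{22}$$
The smaller eigenvalue of $\hat S(k)$ is thus at most $C(4.4\omega)^k$. Its unit eigenvector can serve as $\psi(k)$, because $\hat P[M_\psi]\le\hat P[L_\psi]\le\psi^\top\hat S\psi$.

*Step 5: the position direction.* Suppose that $\hat S_{11}(k)>(4.5\omega)^k$ for all large $k$. By (22), $\beta_k$ decays exponentially. By (21), $\bar\mu=\limsup_k\mu_k$ satisfies $\bar\mu\le\bar\mu/(1+\bar\mu)$, so $\mu_k\to0$. Then $\Delta_k\to1$ and $\liminf_k\beta_{k+1}/\beta_k\ge1$, which contradicts exponential decay. Hence $\hat S_{11}(k)\le(4.5\omega)^k$ infinitely often, and at those times we take $\psi(k)=e_1$. ∎

### F. Proof of Lemma 6

Fix $\nu$, let $q_0>0$ satisfy $Q_l\ge q_0I$ for all $l$, and put $U(k)=\min_{l\in\mathcal W}\|b_\nu\|^{-2}_{\bar P_l(k)}$. By (6), Lemma 1(c) and Lemma 4,
$$\|b_\nu\|^2_{\hat P_l(k)}\le\max\{1/U(k),\ C(4.9\omega)^{-k}\}\qquad(l\in\mathcal W).$$
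Write $b_\nu=A(1-s)b_\nu+sb_\nu$, apply Lemma 1(c), and minimize over $s$. This gives
$$U(k+1)\ge\min\{U(k),\ (4.9\omega)^k/C\}+q_0 .$$
By induction, $U(k)\ge k/C'$ for some constant $C'$. Finally, Lemma 1(c) gives $t_{jl}(k)\ge\bar P_l(k)[J]\ge U(k)$. ∎

## REFERENCES

[1] H. Li, X. Li, S. Huang, C. Yang, and J. Wu, "Covariance intersection-based invariant Kalman filtering for distributed pose estimation," arXiv:2409.07933, 2024.

[2] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Automatic Control*, vol. 62, no. 4, 2017.

[3] S. J. Julier and J. K. Uhlmann, "A non-divergent estimation algorithm in the presence of unknown correlations," in *Proc. American Control Conference*, 1997.

[4] W. Niehsen, "Information fusion based on fast covariance intersection filtering," in *Proc. Int. Conf. Information Fusion*, 2002.

[5] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, no. 3, 2014.

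[6] Z. Hu, B. Chen, C. Sun, and L. Yu, "Covariance-intersection-based distributed Kalman filtering: Stability problems revisited," arXiv:2504.05681, 2025.

[7] D. Fränken and A. Hüpper, "Improved fast covariance intersection for distributed data fusion," in *Proc. Int. Conf. Information Fusion*, 2005.

[8] C. Cros, P.-O. Amblard, C. Prieur, and J.-F. Da Rocha, "Fusion of distance measurements between agents with unknown correlations," arXiv:2306.05875, 2023.

[9] J. Trumpf, B. Zamani, and C. Manzie, "Conservative fusion of unbiased partial state estimates: CI is optimal," arXiv:2507.16216, 2025.

[10] A. I. Mourikis and S. I. Roumeliotis, "Performance analysis of multirobot cooperative localization," *IEEE Trans. Robotics*, vol. 22, no. 4, 2006.

[11] H. Li, Q. Zeng, H. Li, Y. Zhang, and J. Wu, "Distributed invariant Kalman filter for object-level multi-robot pose SLAM," arXiv:2409.09410, 2024.

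[12] M. Xu, X. Yu, H. Sier, S. Huang, and T. Westerlund, "Consistent distributed invariant EKF SLAM with point and object features," arXiv:2610.31221, 2026.
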